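\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{{\bf A}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\V}{{\bf V}}
\newcommand{\rr}{{\bf r}}
\newcommand{\rh}{\widehat{\bf r}}
\newcommand{\qq}{{\bf q}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Convergence bounds for BiCGStab and ML($n$)BiCGStab]{Convergence Bounds for BiCGStab and ML($n$)BiCGStab with Gaussian Shadow Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

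\begin{abstract}
We prove a priori bounds for ML($n$)BiCG and ML($n$)BiCGStab with $n\ge1$ Gaussian shadow vectors. The matrix is nonsingular and diagonalizable, the arithmetic is exact, and the bounds hold at all steps with probability $1-\delta$. We show that ML($n$)BiCG nearly minimizes the norm that GMRES would minimize if the eigencomponents of the initial residual were raised to the power $n/(n+1)$. The loss is polynomial, of absolute degree, in $n$, $1/\delta$, the dimension, the condition numbers of the matrix and of its eigenvectors, and the inverse relative gap between distinct eigenvalues. The power $n/(n+1)$ is sharp. For real normal systems with spectrum in the open right half-plane and real shadow vectors, ML($n$)BiCGStab with its standard minimizing parameters obeys the same residual bound with a quasi-polynomial loss, which also depends on the spread of the numbers $\re(1/\lambda)$. In particular, BiCGStab solves a symmetric positive definite system of condition number $\kappa$ in $\sqrt\kappa$ steps, up to factors logarithmic in the tolerance and in the quantities above. The residual bound fails by an exponential factor when the shadow vector is the initial residual.
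\end{abstract}

\maketitle

\section{Introduction}
After $k$ steps on a system $\A{\bf x}={\bf b}$ of order $N$, the residual of BiCGStab \cite{van} is a product
\begin{equation}\label{eq:prod}
\rr_k=\phi_j(\A)\,p_k(\A)\,\rr_0,\qquad \phi_j(\lambda)=(1+\rho_1\lambda)\cdots(1+\rho_j\lambda),
\end{equation}
with $j=k$. The BiCG polynomial $p_k$ is fixed by orthogonality to the Krylov space of a shadow vector, and each $\rho_t$ comes from a one-dimensional minimization. ML($n$)BiCGStab, introduced by Yeung and Chan \cite{yc} and reformulated by Yeung \cite{yeung}, uses $n$ shadow vectors. Its residual again has the form (\ref{eq:prod}), where $p_k$ is now the polynomial of ML($n$)BiCG and $j$ is about $k/n$. IDR($s$) \cite{sg} is closely related.

No norm is minimized by $p_k$, and short recurrences cannot be optimal in general \cite{fm}. Nevertheless these methods often keep pace with full GMRES \cite{ss}, and they become more robust as $n$ grows. Yeung \cite{yeung} describes ML($n$)BiCG as a bridge from BiCG to FOM and identifies its two ends. The present paper determines what the method does in between, and uses the answer to bound (\ref{eq:prod}).

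The classical bounds for BiCG and QMR \cite{bc,fn,ty} involve quantities produced by the Lanczos process, such as an inf-sup constant or the conditioning of the basis. For an arbitrary shadow vector little more can be expected \cite{green,dm}. Random choices were shown to avoid exact breakdown by Joubert \cite{joubert} and, for $n=1$, in \cite[\S3]{yeung}, but these results give no rate. The closest earlier work is that of Sonneveld \cite{sonn}. He compares GMRES with a Galerkin method whose test vectors are all independent and random, which corresponds to $n\ge k$, and uses this model to explain experiments with IDR($s$). When $k>n$, the test vectors form a random block Krylov matrix. Such matrices are estimated in \cite{cemmr,ks}, with losses that grow exponentially with the Krylov dimension. We are not aware of a published a priori rate for BiCGStab with its standard parameters, even for symmetric positive definite $\A$.

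We take Gaussian shadow vectors, work in exact arithmetic, and assume that $\A$ is nonsingular and diagonalizable. Our first result, Theorem \ref{thm:bicg}, identifies a deterministic norm in which $p_k$ is nearly minimal. It implies that, with high probability,
\begin{equation}\label{eq:intro}
\|p_k(\A)\rr_0\|\le M\min_{\deg f\le k,\ f(0)=1}\ \|f(\A)\rr_0\|^{\frac n{n+1}}\Big(\|\rr_0\|\max_{\lambda\in\sigma(\A)}|f(\lambda)|\Big)^{\frac1{n+1}}
\end{equation}
for all $k$. The factor $M$ does not depend on $k$. It is polynomial in $n$, $N$, the inverse failure probability, the condition numbers of $\A$ and of its eigenvectors, and the inverse relative gap between distinct eigenvalues. Thus every fixed $n$ attains the spectral bound of GMRES up to the factor $M$. As $n$ grows, the weight in (\ref{eq:intro}) shifts to the GMRES residual for the given $\rr_0$.

Our main result, Theorem \ref{thm:stab}, concerns the product (\ref{eq:prod}). The difficulty is that each $\rho_t$ is optimal for a vector which the next ML($n$)BiCG step changes, so $\phi_j$ may grow exponentially on part of the spectrum. We prove that the product is still controlled. For a real normal system with spectrum in the open right half-plane, and with real shadow vectors, $\|\rr_k\|$ satisfies (\ref{eq:intro}) with a quasi-polynomial $M$. This holds for every $n$, including BiCGStab itself. For other diagonalizable matrices we obtain a weaker bound, with one extra factor for each cycle of $n$ steps.

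In \S\ref{sec:not} we fix the assumptions. ML($n$)BiCG is analyzed in \S\ref{sec:bicg} and ML($n$)BiCGStab in \S\ref{sec:stab}. In \S\ref{sec:choice} we discuss the choice of $n$ and of the shadow vectors, and prove lower bounds. Concluding remarks are in \S\ref{sec:con}.

\section{Notation and Definitions}\label{sec:not}
Unmarked norms are Euclidean or spectral. Throughout, $\A\in{\mathbb C}^{N\times N}$ and $\rr_0$ are fixed, and
\begin{equation}\label{eq:r0}
\rr_0=\sum_{i=1}^\nu\beta_i\vv_i,\qquad \A\vv_i=\lambda_i\vv_i,\qquad \|\vv_i\|=1,\qquad \beta_i>0,
\end{equation}
with distinct nonzero $\lambda_i$. Every nonzero $\rr_0$ has this form when $\A$ is nonsingular and diagonalizable; multiple eigenvalues are allowed. We exclude the trivial case $\nu=1$. With $\V=[\vv_1,\dots,\vv_\nu]$, put
$$
\kappa_V=\|\V\|\,\|\V^+\|,\qquad \kappa_\Lambda=\frac{\max|\lambda_i|}{\min|\lambda_i|},\qquad
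\gamma=\min\Big\{1,\ \frac{\min_{i\ne l}|\lambda_i-\lambda_l|}{\max|\lambda_i|}\Big\}.
$$
Note that $\|\V^+\|\le\kappa_V$, and that $\kappa_V=1$ for normal $\A$.

The entries of the shadow matrix $\Q=[\qq_1,\dots,\qq_n]$ are independent. Either they are all real $N(0,1)$ variables, or they all have independent $N(0,1)$ real and imaginary parts. Fix $0<\delta<1$ and set
$$
\theta=\frac n{n+1},\qquad \alpha=\frac{n-1}{n+1},\qquad \Gamma=\frac{2n\nu\kappa_V\kappa_\Lambda}{\delta}.
$$
The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le\Gamma^Cb$. In particular, $C$ does not depend on $n$ or $k$, and $\lesssim$ hides no dependence on $\gamma$.

For a polynomial $f$ define
\begin{equation}\label{eq:norm}
\|f\|_\theta=\beta_{\max}^{1-\theta}\Big(\sum_{i=1}^\nu\beta_i^{2\theta}|f(\lambda_i)|^2\Big)^{1/2},
\end{equation}
and let
$$
R_k=\min_f\|f\|_\theta,\qquad E_k=\min_f\max_i|f(\lambda_i)|,
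$$
where $f$ has degree at most $k$ and $f(0)=1$. Thus $R_k$ is the $k$th GMRES residual norm for the matrix $\diag(\lambda_i)$ and the initial residual with entries $\beta_{\max}(\beta_i/\beta_{\max})^\theta$.

\begin{proposition}\label{prop:R}
Let $\deg f\le k$ and $f(0)=1$. Then
\begin{enumerate}
\item[(a)] $R_k\le\sqrt\nu\,\kappa_V\|f(\A)\rr_0\|^\theta\big(\|\rr_0\|\max_i|f(\lambda_i)|\big)^{1-\theta}$;
\item[(b)] $R_k\le\sqrt\nu\,\kappa_VE_k\|\rr_0\|$;
\item[(c)] $R_k\le\kappa_V(\beta_{\max}/\beta_{\min})^{1/(n+1)}\|\rr_k^{GMRES}\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
The vector with entries $\beta_if(\lambda_i)$ is $\V^+f(\A)\rr_0$, and $\beta_{\max}\le\kappa_V\|\rr_0\|$. For (a), write $\beta_i^\theta|f(\lambda_i)|=(\beta_i|f(\lambda_i)|)^\theta|f(\lambda_i)|^{1-\theta}$. For (b) use $\beta_i\le\beta_{\max}$, and for (c) use $\beta_i^\theta\le\beta_i/\beta_{\min}^{1-\theta}$.
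\end{proof}

Our statements are invariant under scaling of $\A$ and of $\rr_0$. In the lemmas and proofs of \S\ref{sec:bicg} and \S\ref{sec:stab} we therefore assume
$$
\max_i|\lambda_i|=1,\qquad \beta_{\max}=1 .
$$

\section{Convergence of ML($n$)BiCG}\label{sec:bicg}

\subsection{The Polynomials}
Let $m_a=m_a(k)$ be the number of $t\in\{1,\dots,k\}$ with $t\equiv a \pmod n$. Then $m_1+\dots+m_n=k$, each $m_a$ equals $\lfloor k/n\rfloor$ or $\lceil k/n\rceil$, and $m_a$ is nondecreasing in $k$. The ML($n$)BiCG residual is $\rh_k=p_k(\A)\rr_0$, where $\deg p_k\le k$, $p_k(0)=1$ and
\begin{equation}\label{eq:gal}
\qq_a^H\A^j\rh_k=0,\qquad 0\le j<m_a,\quad 1\le a\le n;
\end{equation}
see \cite[Proposition 3.1]{yeung}. Define vectors $g_i,w_i\in{\mathbb C}^n$ by
$$
g_{ia}=\qq_a^H\vv_i,\qquad w_i=\beta_ig_i/\lambda_i .
$$
For a scalar function $f$ and a vector or matrix function $x$ with $n$ rows, put
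$$
\ip xf=\sum_{i=1}^\nu f(\lambda_i)\,w_i^Tx(\lambda_i).
$$
Let $\cP$ be the space of polynomials of degree at most $k$, and let $\cX$ be the space of vector polynomials with $\deg x_a\le m_a$. Let $\cP_0$ and $\cX_0$ be the subspaces of elements that vanish at $0$. Both have dimension $k$. Condition (\ref{eq:gal}) says that $\ip x{p_k}=0$ for all $x\in\cX_0$.

\begin{lemma}\label{lem:nondeg}
Let $d_1,\dots,d_n\ge0$ and $c_1,\dots,c_n$ be integers with $d=\sum d_a\le\nu$. Consider the $d\times d$ matrix with entries $\ip{z^{c_a+j}e_a}{z^l}$, whose rows are indexed by $(a,j)$ with $0\le j<d_a$ and whose columns by $0\le l<d$. It is almost surely nonsingular.
\end{lemma}

\begin{proof}
The determinant is a polynomial in the array $g=(g_{ia})$. For each $a$, set $g_i=e_a$ for $d_a$ indices $i$, and set the remaining $g_i$ to zero. The matrix becomes a block diagonal matrix with scaled Vandermonde blocks, times a Vandermonde matrix. So the polynomial is nonzero. The linear map $\overline\Q\mapsto g=\V^T\overline\Q$ takes ${\mathbb C}^{N\times n}$ onto ${\mathbb C}^{\nu\times n}$. Hence the determinant is a nonzero polynomial in $\overline\Q$, and it is almost surely nonzero for both distributions of $\Q$.
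\end{proof}

The lemma covers the moment matrices of \cite[Proposition 3.1]{yeung}. So ML($n$)BiCG almost surely runs without breakdown until $\rh_\nu=0$.

Now fix $1\le k<\nu$ and write $p=p_k$. By Lemma \ref{lem:nondeg}, the determinant $D$ of the pairing on $\cX_0\times\cP_0$, in the monomial bases, is almost surely nonzero. Hence there are a unique $n\times n$ matrix polynomial $X$ with columns in $\cX$ and a unique $\xi\in\cX_0$ such that
$$
X(0)=I,\qquad \ip Xf=0\quad\mbox{and}\quad\ip\xi f=f'(0)\quad\mbox{for all }f\in\cP_0 .
$$
Define $h\in{\mathbb C}^n$ by $h^T=\ip Xp$. Then
\begin{equation}\label{eq:h}
\ip xp=h^Tx(0)\quad(x\in\cX),\qquad \ip Xf=f(0)h^T\quad(f\in\cP).
\end{equation}
Almost surely $h\ne0$. Otherwise the pairing on $(\cX_0+{\mathbb C}e_1)\times\cP$ would be degenerate, contrary to Lemma \ref{lem:nondeg} with $d=k+1$. We put
$$
\eta=\|h\|,\qquad \tau=\eta^\theta,
$$
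and attach the subscript $k$ to these objects when necessary.

The columns of $X$ and $\xi$ are multiple orthogonal polynomials of type I, and $p$ is of type II. We combine them in the matrices
$$
B(z)=[X(z),\ \eta\xi(z)],\qquad
Y(z)=\begin{bmatrix}B(z)\\ e^T+\eta^{-1}\ip B{K_z}\end{bmatrix},\qquad K_z(\lambda)=\frac{z\lambda}{\lambda-z},
$$
where $e=e_{n+1}$. This $Y$ is a discrete version, normalized at the origin, of the Riemann--Hilbert matrix of Van Assche, Geronimo and Kuijlaars \cite{vgk}. The relation $\det X=p$ below goes back to Mahler \cite{mahler}. We prove what we need. For $x\in{\mathbb C}^n$, let $\tilde x\in{\mathbb C}^{n+1}$ be $x$ with a zero appended.

\begin{lemma}\label{lem:Y}
We have $Y(0)=I$ and $\det Y=1$. Write $Y^{-1}=[U,P]$, where $P$ is the last column. Then $BU=I$, the entries of $P$ are the signed $n\times n$ minors of $B$, and the following hold.
\begin{enumerate}
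\item[(a)] The function $U(z)+\eta^{-1}K_z(\lambda_i)P(z)w_i^T$ is analytic at $\lambda_i$.
\item[(b)] If $x\in\cX$, then
\begin{equation}\label{eq:exp1}
U(z)x(z)=\tilde x(0)-\frac1\eta\sum_iK_z(\lambda_i)P(\lambda_i)\,w_i^Tx(\lambda_i).
\end{equation}
\item[(c)] If $x$ is a vector polynomial with $\deg x_a\le m_a+1$, then
\begin{equation}\label{eq:exp2}
U(z)x(z)=\tilde x(0)+z\big(\tilde x'(0)-Y'(0)\tilde x(0)\big)-\frac1\eta\sum_i\frac{z^2}{\lambda_i-z}P(\lambda_i)\,w_i^Tx(\lambda_i).
\end{equation}
\item[(d)] $P_{n+1}=\det X=p$. For $a\le n$ we have $P_a\in\cP_0$ and $\ip x{P_a}=-\eta x_a'(0)$ for all $x\in\cX_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $Y(0)=I$. For large $z$ we have $K_z(\lambda)=-\sum_{j\ge0}\lambda^{j+1}z^{-j}$. By the definitions of $X$ and $\xi$, the last row of $Y$ is therefore $O(z^{-k})$. So $\Delta^{-1}Y$ is bounded at infinity, where $\Delta=\diag(z^{m_1},\dots,z^{m_n},z^{-k})$ has determinant $1$. Near $\lambda_i$,
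$$
Y(z)=\big(I+\eta^{-1}K_z(\lambda_i)\,e\,\tilde w_i^T\big)Y_i(z)
$$
with $Y_i$ analytic, and the first factor has determinant $1$. Thus $\det Y$ is entire and bounded, so it equals $1$. Inverting the factorization gives (a). The description of $P$ is Cramer's rule, and it shows that the entries of $P$ lie in $\cP$.

The matrix $Y^{-1}\Delta$ is also bounded at infinity, so column $a$ of $U$ is $O(z^{-m_a})$. By (a), the difference of the two sides of (\ref{eq:exp1}) is entire. It is bounded and vanishes at $0$, so it is zero. Since $z^2/(\lambda_i-z)=K_z(\lambda_i)-z$, the difference of the two sides of (\ref{eq:exp2}) is entire as well. It is $O(z)$ at infinity, and it has a double zero at $0$ because $Ux=Y^{-1}\tilde x$. This proves (b) and (c).

For $x\in\cX_0$, differentiating (\ref{eq:exp1}) at $0$ gives $\sum_iP(\lambda_i)w_i^Tx(\lambda_i)=-\eta\tilde x'(0)$. Together with $P(0)=e$ and the uniqueness of $p$, this proves (d).
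\end{proof}

The quantities $D$, $p$, $X$ and $h$ are rational functions of $g\in{\mathbb C}^{\nu\times n}$. For an $n\times n$ matrix $Z$, let $\partial_Z$ be the derivative in the direction $\dot g_i^T=g_i^TZ/\lambda_i$. Derivatives of this kind are familiar from the integrable flows of moment matrices \cite{avv}.

\begin{lemma}\label{lem:der}
We have
\begin{align}
\partial h_c/\partial g_{ia}&=(\beta_i/\lambda_i)\,p(\lambda_i)X_{ac}(\lambda_i),\label{eq:d1}\\
\partial_Zp&=\eta^{-1}\textstyle\sum_{a=1}^n(h^TZ)_aP_a,\label{eq:d2}\\
\partial_IX&=-\xi h^T,\label{eq:d3}\\
\partial_ZD&=-D\tr(ZX'(0)).\label{eq:d4}
\end{align}
\end{lemma}

\begin{proof}
Any derivative of $p$ with respect to $g$ lies in $\cP_0$, and any such derivative of $X$ has columns in $\cX_0$. These contribute nothing to the derivative of $h^T=\ip Xp$, which gives (\ref{eq:d1}).

For fixed $x$ and $f$ we have $\partial_Z\ip xf=\ip{Zx/z}f$. If $x\in\cX_0$, then $Zx/z\in\cX$, because the $m_a$ differ by at most one. Differentiating $\ip xp=0$ and using (\ref{eq:h}), we get $\ip x{\partial_Zp}=-h^TZx'(0)$. Now (\ref{eq:d2}) follows from Lemma \ref{lem:Y}(d). Similarly, $\ip{\partial_IX}f=-\ip X{f/z}=-f'(0)h^T$ for $f\in\cP_0$, which is (\ref{eq:d3}).

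Finally, define an operator $S$ on $\cX_0$ by
$$
Sx=Zx/z-XZx'(0)=Z\big(x/z-x'(0)\big)-(X-I)Zx'(0).
$$
On $\cX_0\times\cP_0$ we have $\partial_Z\ip xf=\ip{Sx}f$, so $\partial_ZD=D\tr S$. In the last expression for $S$, the first term lowers the largest degree of $x$ and is nilpotent. The second has trace $\tr(X'(0)Z)$. This proves (\ref{eq:d4}).
\end{proof}

\subsection{Properties}
Apart from Lemma \ref{lem:nondeg}, probability enters the upper bounds only through the next lemma. It rests on the principle that a polynomial in Gaussian variables is rarely much smaller than its gradient, which was used by Kane \cite{kane}.

\begin{lemma}\label{lem:event}
There is an event $\Omega$ of probability at least $1-\delta$ on which the matrices of Lemma \ref{lem:nondeg} are nonsingular, $1\lesssim\|g_i\|\lesssim1$ for all $i$, and the following holds. Let $1\le k<\nu$, and let $F$ be $D$, a value $p(\lambda_l)$, or an entry of $h$, $X'(0)$ or $X(\lambda_l)$. Then, for all $i$, $a$ and $Z$,
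\begin{equation}\label{eq:logder}
|\partial F/\partial g_{ia}|\lesssim|F|,\qquad |\partial_ZF|\lesssim\|Z\|\,|F| .
\end{equation}
\end{lemma}

\begin{proof}
First let $F$ be any nonzero polynomial in $g$ of degree at most $d$, and regard it as a polynomial in $\overline\Q$. Let ${\bf y}$ be a real unit vector. Condition on all Gaussian coordinates orthogonal to $s={\bf y}^T\re\qq_a$. Almost surely $F$ becomes a nonzero polynomial in $s$ with at most $d$ zeros. If $|dF/ds|>t|F|$, then $s$ is within $d/t$ of one of them. This has probability at most $d^2/t$.

Now choose ${\bf y}\in{\mathbb C}^N$ with $\V^T{\bf y}=e_i$ and $\|{\bf y}\|\le\kappa_V$. Then $\partial F/\partial g_{ia}$ is the derivative of $F$ with respect to $\overline\qq_a$ in the direction ${\bf y}$. Splitting ${\bf y}$ into real and imaginary parts gives
$$
\operatorname{Prob}\big(|\partial F/\partial g_{ia}|>t|F|\big)\le4\kappa_Vd^2/t .
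$$
By Cramer's rule, each function in the lemma is $D$ or a polynomial divided by $D$, and all these polynomials have degree at most $\nu$. There are at most $5n^2\nu^2$ of them, each with $n\nu$ partial derivatives. Those that vanish identically need no estimate. With $t=40\kappa_Vn^3\nu^5/\delta$, a union bound proves the first inequality in (\ref{eq:logder}) outside an event of probability $\delta/2$.

Next, ${\mathbb E}\|g_i\|^2\le2n$, and the real or the imaginary part of $g_{i1}$ is Gaussian with variance at least $1/2$. So $1\lesssim\|g_i\|\lesssim1$ for all $i$ outside another event of probability $\delta/2$. The second inequality in (\ref{eq:logder}) now follows from the first.
\end{proof}

The rest of \S\ref{sec:bicg} and all of \S\ref{sec:stab} take place on $\Omega$ and are deterministic. In particular, $Z$ may depend on $\Q$.

\begin{lemma}\label{lem:basic}
On $\Omega$, for $1\le k<\nu$ and all $i$,
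$$
\|Y'(0)\|\lesssim1,\qquad \|P(\lambda_i)\|\lesssim|p(\lambda_i)|,\qquad \beta_i\|P(\lambda_i)\|\,\|B(\lambda_i)\|\lesssim\eta .
$$
\end{lemma}

\begin{proof}
We insert Lemma \ref{lem:der} in (\ref{eq:logder}). By (\ref{eq:d4}), $\|X'(0)\|\lesssim1$. By (\ref{eq:d3}),
$$
\eta\|\xi'(0)\|\lesssim\|X'(0)\|,\qquad \eta\|\xi(\lambda_i)\|\lesssim\|X(\lambda_i)\| .
$$
Hence $\|B'(0)\|\lesssim1$ and $\|B(\lambda_i)\|\lesssim\|X(\lambda_i)\|$. The last row of $Y'(0)$ begins with the unit vector $h^T/\eta$. Its last entry is $-\tr X'(0)$, since $\det Y=1$. This proves the first bound.

For $Z=\bar he_a^T/\eta$ we have $\|Z\|=1$, and (\ref{eq:d2}) gives $\partial_Zp=P_a$. This proves the second bound. By (\ref{eq:d1}), $\beta_i|p(\lambda_i)|\,\|X(\lambda_i)\|\lesssim\eta$, and the third bound follows.
\end{proof}

The third bound controls only a product. We now bound its two factors separately, and this is where the power $\theta$ arises.

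\begin{lemma}\label{lem:split}
On $\Omega$, for $1\le k<\nu$ and all $i$,
\begin{align}
\beta_i^\theta|p(\lambda_i)|&\lesssim\eta^\theta,\label{eq:s1}\\
\|w_i^TB(\lambda_i)\|&\lesssim\gamma^{-\alpha}\beta_i^\theta\eta^{1-\theta}.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Since $|p(\lambda_i)|=|\det X(\lambda_i)|\le\|B(\lambda_i)\|^n$, Lemma \ref{lem:basic} gives $\beta_i|p(\lambda_i)|^{1+1/n}\lesssim\eta$. This is (\ref{eq:s1}).

For (\ref{eq:s2}) we may assume that $b=\|B(\lambda_i)\|$ is positive. Choose unit vectors $v,v'$ with $v^HB(\lambda_i)v'=b$. Let $u_1,\dots,u_{n-1}$ be orthonormal vectors with $w_i^Tu_j=0$. By Lemma \ref{lem:Y}(a), $U(z)u_j$ is analytic at $\lambda_i$. Call its value there $y_j$. From $BU=I$ we get $B(\lambda_i)y_j=u_j$.

Apply (\ref{eq:exp2}) to $x(z)=(v^HB(z)v')\,u_j$, whose entries have degree at most $\lceil k/n\rceil\le m_a+1$. The $i$th term of the sum vanishes. Letting $z\to\lambda_i$ and estimating the other terms by Lemma \ref{lem:basic}, we obtain
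$$
b\,\|y_j\|\le\Gamma^C/\gamma .
$$
For any unit vector $y\in{\mathbb C}^{n+1}$,
$$
\frac{|w_i^TB(\lambda_i)y|}{\|w_i\|}=\big|\det[u_1,\dots,u_{n-1},B(\lambda_i)y]\big|=\big|\det\big(B(\lambda_i)[y_1,\dots,y_{n-1},y]\big)\big| .
$$
The maximal minors of $B$ are, up to sign, the entries of $P$. By the Cauchy--Binet formula and the inequalities of Cauchy--Schwarz and Hadamard, the right side is at most $\|P(\lambda_i)\|\prod_j\|y_j\|$. Hence $s=\|w_i^TB(\lambda_i)\|/\|w_i\|$ satisfies $s\,b^{n-1}\le(\Gamma^C/\gamma)^{n-1}\|P(\lambda_i)\|$. Also $s\le b$. Therefore
$$
s^{n+1}\le s\,b^n\le(\Gamma^C/\gamma)^{n-1}\|P(\lambda_i)\|\,b\lesssim(\Gamma^C/\gamma)^{n-1}\eta/\beta_i .
$$
Taking the $(n+1)$st root leaves an absolute power of $\Gamma$. Since $\|w_i\|\lesssim\beta_i$, (\ref{eq:s2}) follows.
\end{proof}

\begin{theorem}\label{thm:bicg}
Assume (\ref{eq:r0}), and let the $n$ shadow vectors be real or complex Gaussian. With probability at least $1-\delta$, ML($n$)BiCG does not break down, and for all $1\le k<\nu$
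\begin{equation}\label{eq:bicg}
R_k\le\|p_k\|_\theta\le\Gamma^C\gamma^{-\alpha}R_k,\qquad \|\rh_k\|\le\Gamma^C\gamma^{-\alpha}R_k .
\end{equation}
\end{theorem}

\begin{proof}
Work on $\Omega$. Let $f\in\cP$ with $f(0)=1$. By (\ref{eq:h}) and (\ref{eq:s2}),
$$
\eta=\|\ip Xf\|\le\sum_i|f(\lambda_i)|\,\|w_i^TB(\lambda_i)\|\lesssim\gamma^{-\alpha}\eta^{1-\theta}\|f\|_\theta .
$$
Minimizing over $f$ and using (\ref{eq:s1}), we get
\begin{equation}\label{eq:tau}
R_k\le\|p_k\|_\theta\lesssim\tau_k\lesssim\gamma^{-\alpha}R_k .
\end{equation}
Finally, $\|\rh_k\|\le\sum_i\beta_i|p_k(\lambda_i)|\le\sqrt\nu\,\|p_k\|_\theta$.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] Theorem \ref{thm:bicg} and Proposition \ref{prop:R}(a) give (\ref{eq:intro}).
\item[(ii)] A bound without $\gamma$ is available if the power of $\Gamma$ may grow with $n$. Let $m=\lfloor k/n\rfloor$ and let $f$ attain $E_m$. Then $h^T=\ip{fI}p$ by (\ref{eq:h}), so $\eta\lesssim\eta^\theta E_m$ by (\ref{eq:s1}). Hence, on $\Omega$,
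$$
\|\rh_k\|\le(\Gamma^CE_m)^n\|\rr_0\| .
$$
\end{enumerate}

\section{Convergence of ML($n$)BiCGStab}\label{sec:stab}

\subsection{Notation and Definitions}
Yeung \cite{yeung} observed that the minimization can be placed at any of the $n$ positions in a cycle. We treat all of them together. Fix $i_0\in\{1,\dots,n\}$ and let $k_j=jn+i_0$ for $j\ge0$. Starting from $\phi_0=1$, set
\begin{equation}\label{eq:rho}
\uu_j=\phi_j(\A)\rh_{k_j},\qquad \rho_{j+1}=-\frac{(\A\uu_j)^H\uu_j}{\|\A\uu_j\|^2},\qquad \phi_{j+1}(\lambda)=(1+\rho_{j+1}\lambda)\phi_j(\lambda).
\end{equation}
Let $j(k)\le\lceil k/n\rceil$ be the number of $j$ with $k_j\le k$. The ML($n$)BiCGStab residual is
$$
\rr_k=\phi_{j(k)}(\A)\,\rh_k .
$$
The choices $i_0=1$ and $i_0=n$ are Algorithms 4.1 and 5.1 of \cite{yeung}, and $n=1$ is BiCGStab. If $\A\uu_j=0$, then $\uu_j=0$ and the exact solution has been found. We then stop and count all later residuals as zero. The only breakdown beyond those of ML($n$)BiCG is a vanishing $\rho_j$; see \cite[\S4.3 and \S5.3]{yeung}.

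\subsection{Properties}
The next lemma compares two steps $l\le k$. It says that the progress of ML($n$)BiCG between them survives multiplication by any polynomial of degree at most $l/n$. The loss does not depend on $k-l$.

\begin{lemma}\label{lem:mono}
On $\Omega$, let $1\le l\le k<\nu$, and let $\phi$ be any polynomial of degree at most $\lfloor l/n\rfloor$. Then for all $i$
$$
\beta_i|\phi(\lambda_i)p_k(\lambda_i)|\lesssim\gamma^{-2}\,\frac{\tau_k}{\tau_l}\,\|\phi(\A)\rh_l\| .
$$
\end{lemma}

\begin{proof}
Put $J=\|\phi(\A)\rh_l\|$, so that $\beta_t|\phi(\lambda_t)p_l(\lambda_t)|\le\kappa_VJ$ for all $t$. Let $z$ lie on the circle $|z-\lambda_i|=\gamma/2$. Then $|z|\le2$, and $|z-\lambda_t|\ge\gamma/2$ for all $t$.

The columns of $\phi I$ belong to $\cX_l$. By (\ref{eq:h}), $\phi(0)h_l^T=\ip{\phi I}{p_l}$, so $|\phi(0)|\lesssim J/\eta_l$. Apply (\ref{eq:exp1}) at step $l$ to these columns. Since $\|P_l(\lambda_t)\|\lesssim|p_l(\lambda_t)|$ by Lemma \ref{lem:basic}, where $P_l$ is the vector $P$ of step $l$, we get
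\begin{equation}\label{eq:m1}
\|\phi(z)U_l(z)\|\lesssim\frac J{\gamma\,\eta_l}.
\end{equation}

Next consider the row vector
$$
c(z)=\sum_t\frac{\lambda_t}{\lambda_t-z}\,p_k(\lambda_t)\,w_t^T .
$$
If $x\in\cX_k$, then $\lambda\mapsto\lambda(x(\lambda)-x(z))/(\lambda-z)$ belongs to $\cX_k$ and vanishes at $0$. Its pairing with $p_k$ is therefore zero, that is,
$$
c(z)x(z)=\sum_t\frac{\lambda_t}{\lambda_t-z}\,p_k(\lambda_t)\,w_t^Tx(\lambda_t).
$$
This applies to the columns of $B_l$, because $\cX_l\subset\cX_k$. Use (\ref{eq:s1}) at step $k$ and (\ref{eq:s2}) at step $l$. The powers of $\beta_t$ cancel, and since $\alpha\le1$,
\begin{equation}\label{eq:m2}
\|c(z)B_l(z)\|\lesssim\gamma^{-2}\tau_k\eta_l^{1-\theta}.
\end{equation}

Since $B_lU_l=I$, we have $\phi c=(cB_l)(\phi U_l)$. By (\ref{eq:m1}) and (\ref{eq:m2}), $\|\phi(z)c(z)\|\lesssim\gamma^{-3}J\tau_k/\tau_l$ on the circle. The only possible pole of $\phi c$ inside the circle is $\lambda_i$, and the residue there is $-\beta_i\phi(\lambda_i)p_k(\lambda_i)g_i^T$. Integrating over the circle and using $\|g_i\|\gtrsim1$ proves the lemma.
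\end{proof}

We consider two cases. Each comes with positive numbers $s_i$ and a growth factor $G$.
\begin{enumerate}
\item[(A)] $\A$, $\rr_0$ and $\Q$ are real, $\A$ is normal, and $\re\lambda_i>0$ for all $i$. Here $s_i=\re(1/\lambda_i)$ and $G=1$.
\item[(B)] Nothing is assumed beyond \S\ref{sec:not}. Here $s_i=1/|\lambda_i|$ and $G=1+2\kappa_V$.
\end{enumerate}
In both cases put
$$
\chi=s_{\max}/s_{\min},\qquad H_i=\{\,l:\ s_l>\tfrac32s_i\,\}.
$$
A minimization step can amplify component $i$ by more than $G$ only if a substantial part of the vector lies in the components $H_i$.

\begin{lemma}\label{lem:step}
Let $\uu_j=\sum_ly_l\vv_l\ne0$. Then $|\rho_{j+1}|\le\kappa_V\kappa_\Lambda$, and in case (A) $\rho_{j+1}<0$. If $|1+\rho_{j+1}\lambda_i|>G$, then $H_i$ is nonempty and
$$
\|\uu_j\|\lesssim\sqrt\chi\,\max_{l\in H_i}|y_l| .
$$
\end{lemma}

\begin{proof}
Put $\omega=-\rho_{j+1}$ and $\Lambda=\diag(\lambda_l)$. By the Cauchy--Schwarz inequality,
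\begin{equation}\label{eq:omega}
|\omega|\le\|\uu_j\|/\|\A\uu_j\|\le\kappa_V\|y\|/\|\Lambda y\|\le\kappa_V\kappa_\Lambda .
\end{equation}

In case (A) the iteration is real and the $\vv_l$ are orthonormal. Hence
$$
\omega=\sum_ls_l\pi_l>0,\qquad \pi_l=|\lambda_ly_l|^2/\|\Lambda y\|^2 .
$$
Since $|1-\omega\lambda_i|^2=1-\omega|\lambda_i|^2(2s_i-\omega)$, the hypothesis gives $\omega>2s_i$. On the other hand, $\omega\le\frac32s_i+s_{\max}\sum_{l\in H_i}\pi_l$. So $\sum_{l\in H_i}\pi_l\ge1/(2\chi)$, and $\|\uu_j\|^2\le2\chi\kappa_\Lambda^2\sum_{l\in H_i}|y_l|^2$.

In case (B) the hypothesis gives $|\omega|>2\kappa_Vs_i$. By (\ref{eq:omega}), $\|\Lambda y\|<\|y\|/(2s_i)$. The part of $y$ outside $H_i$ has norm at most $\frac32s_i\|\Lambda y\|<\frac34\|y\|$. So the part in $H_i$ has norm at least $\frac14\|y\|$, and $\|\uu_j\|\le\sqrt\nu\,\|y\|$ completes the proof.
\end{proof}

We combine the two lemmas by induction along the spectrum. An induction of this type is used for the Barzilai--Borwein method by Raydan \cite{raydan} and by Dai and Liao \cite{dl}. Here it runs over geometric scales of the $s_i$, so its depth is logarithmic.

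\begin{theorem}\label{thm:stab}
Assume (\ref{eq:r0}). Run ML($n$)BiCGStab with $n\ge1$ Gaussian shadow vectors, any position $i_0$, and the standard parameters (\ref{eq:rho}). The following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Suppose that $\A$, $\rr_0$ and $\Q$ are real, $\A$ is normal, and $\re\lambda_i>0$ for all $i$. Let $\chi=\max\re(1/\lambda_i)/\min\re(1/\lambda_i)$. Then the method does not break down, and for all $1\le k<\nu$
$$
\|\rr_k\|\le(\Gamma\chi/\gamma)^{C\log(2\chi)}\,R_k .
$$
\item[(b)] In general, for every step $1\le k<\nu$ that the method carries out,
$$
\|\rr_k\|\le(\Gamma/\gamma)^{C\log(2\kappa_\Lambda)}\,(1+2\kappa_V)^{\lceil k/n\rceil}R_k .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Work on $\Omega$, in case (A) for part (a) and in case (B) for part (b). In case (A) no $\rho_j$ vanishes, by Lemma \ref{lem:step}, so there is no breakdown. Put
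$$
y_i(j,k)=\beta_i|\phi_j(\lambda_i)p_k(\lambda_i)|,\qquad \mu_i=\max_{j,k}\frac{y_i(j,k)}{G^j\tau_k}.
$$
The maximum is over all $1\le k<\nu$ and $0\le j\le j(k)$ for which $\phi_j$ is defined. We claim that
\begin{equation}\label{eq:rec}
\mu_i\le W\max\Big\{1,\ \max_{l\in H_i}\mu_l\Big\},\qquad W=\Gamma^C\gamma^{-2}\sqrt\chi ,
\end{equation}
where a maximum over the empty set is zero.

Fix $i$ and such a pair $(j,k)$. If $|1+\rho_{t+1}\lambda_i|\le G$ for all $t<j$, then (\ref{eq:s1}) and $\beta_i\le\beta_i^\theta$ give $y_i(j,k)\lesssim G^j\tau_k$.

Otherwise, let $t<j$ be the last index with $|1+\rho_{t+1}\lambda_i|>G$. Since $|\rho_{t+1}|\lesssim1$, we have $y_i(j,k)\lesssim G^{j-t}y_i(t,k)$. Moreover $k_t\le k$ and $\deg\phi_t\le t\le\lfloor k_t/n\rfloor$. So Lemma \ref{lem:mono} applies with $l=k_t$ and $\phi=\phi_t$. Together with Lemma \ref{lem:step}, it gives
$$
y_i(t,k)\lesssim\gamma^{-2}\frac{\tau_k}{\tau_{k_t}}\|\uu_t\|
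\lesssim\gamma^{-2}\sqrt\chi\,\frac{\tau_k}{\tau_{k_t}}\max_{l\in H_i}y_l(t,k_t)
\le\gamma^{-2}\sqrt\chi\,G^t\tau_k\max_{l\in H_i}\mu_l .
$$
This proves (\ref{eq:rec}).

Passing from $i$ to an element of $H_i$ multiplies $s_i$ by more than $3/2$. This can be done at most $\log_{3/2}\chi$ times in succession. Hence (\ref{eq:rec}) gives $\mu_i\le W^{1+\log_{3/2}\chi}$ for all $i$, and
$$
\|\rr_k\|\le\sum_iy_i(j(k),k)\le\nu\,W^{1+\log_{3/2}\chi}\,G^{j(k)}\tau_k .
$$
Both parts now follow from (\ref{eq:tau}). In case (B) we also use $\chi=\kappa_\Lambda\le\Gamma$.
\end{proof}

\begin{corollary}\label{cor:spd}
Let $\A$ be real symmetric positive definite with condition number $\kappa$. Let $\rr_0$ be real, let $\Q$ be real Gaussian, and let $0<\varepsilon<1$. With probability at least $1-\delta$, ML($n$)BiCGStab, and in particular BiCGStab, has $\|\rr_k\|\le\varepsilon\|\rr_0\|$ for every
$$
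k\ge C\sqrt\kappa\,\Big(\log\frac1\varepsilon+\log(2\kappa)\,\log\frac{2nN\kappa}{\gamma\delta}\Big).
$$
\end{corollary}

\begin{proof}
Here $\kappa_V=1$ and $\chi=\kappa_\Lambda\le\kappa$. The Chebyshev bound gives $E_k\le2e^{-2k/\sqrt\kappa}$. For $k<\nu$, apply Theorem \ref{thm:stab}(a) and Proposition \ref{prop:R}(b). By step $\nu$ the method has terminated.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] The bounds count $k$-iterations. These cost $1+1/n$ products with $\A$ on average, against one product for a GMRES step.
\item[(ii)] For any parameters, $\|\rr_k\|\le\sqrt\nu\,\|p_k\|_\theta\max_i|\phi_{j(k)}(\lambda_i)|$. Suppose that (\ref{eq:rho}) is replaced by nonzero parameters with $|1+\rho_j\lambda_i|\le1$ for all $i$, which is possible when the spectrum lies in the open right half-plane. Then $\rr_k$ satisfies the polynomial bound (\ref{eq:bicg}), whether or not $\A$ is normal.
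\end{enumerate}

\section{The Parameters and the Sharpness of the Bounds}\label{sec:choice}

\subsection{Choice of $n$}
By Proposition \ref{prop:R}(b), every $n$ attains the spectral bound $E_k$ up to the factors in our theorems. By Proposition \ref{prop:R}(c), once $n\ge\log_2(\beta_{\max}/\beta_{\min})$ we may replace $R_k$ in both theorems by $2\kappa_V\|\rr_k^{GMRES}\|$. Additional shadow vectors thus allow the method to exploit small eigencomponents of $\rr_0$. The next result shows that a fixed $n$ cannot exploit them more than (\ref{eq:intro}) states.

\begin{proposition}\label{prop:theta}
Fix $n$. For all large $k$ there are a diagonal matrix of order $k+1$, with $\kappa_\Lambda=2$ and $\gamma^{-1}=O(k)$, an initial residual with $\beta_{\max}=1$, and a polynomial $f$ of degree $k$ with $f(0)=1$, such that
$$
\|f(\A)\rr_0\|\le k^{C}2^{-k/n},\qquad \max_i|f(\lambda_i)|\le2^k,
$$
while $\|\rh_k\|>1/4$ with probability at least $1/2$. Consequently, (\ref{eq:intro}) with a polynomial $M$ is false if its exponents are replaced by $\theta'$ and $1-\theta'$ with $\theta<\theta'\le1$.
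\end{proposition}

\begin{proof}
Take as eigenvalues the $k$th roots of unity, each with $\beta_i=1$, and the number $2$, with $\beta_i=\sigma\le1$. Then $R_k\le\sqrt{k+1}$. For large $k$, Theorem \ref{thm:bicg} with $\delta=1/2$ gives $\sigma^\theta|p_k(2)|\le k^{C_1}$, where $C_1$ does not depend on $\sigma$. Choose $\sigma^\theta=8k^{C_1}2^{-k}$. Then $|p_k(2)|\le2^{k-3}$ with probability at least $1/2$. The polynomial $f=1-\lambda^k$ has the stated properties.

Write $p_k=cf+s$ with $\deg s<k$, and suppose that $\|\rh_k\|\le1/4$. Then $|s|\le1/4$ at the roots of unity, so all coefficients of $s$ have modulus at most $1/4$. Since $p_k(0)=1$, we get $|c|\ge3/4$. Hence $|p_k(2)|\ge(2^k-1)/2$, a contradiction.

With the exponent $\theta'$, the right side of (\ref{eq:intro}) is at most a polynomial in $k$ times $2^{k(1-\theta'/\theta)}$, which tends to zero.
\end{proof}

\subsection{The Eigenvalue Gap}
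The power of $\gamma$ in Theorem \ref{thm:bicg} is zero for $n=1$. For $n\ge2$ it cannot be lowered.

\begin{proposition}\label{prop:gap}
Fix $n\ge2$. There is a family of positive diagonal matrices of order $2n+1$, with $\kappa_\Lambda\le3$ and $\gamma\to0$, such that for $\rr_0=(1,\dots,1)^T$
$$
\|\rh_{2n}\|\ge c(\Q)\,\gamma^{-\alpha}R_{2n}.
$$
Here $c(\Q)$ is almost surely positive and is the same for the whole family.
\end{proposition}

\begin{proof}
For small $\epsilon>0$ put $\sigma=\epsilon^\alpha$. Take the two clusters of eigenvalues $1+j\epsilon$, $0\le j<n$, and $2+j\sigma$, $0\le j\le n$. Then $\gamma$ is of order $\epsilon$. Let $y'$ and $y''$ be the vectors of values of $p_{2n}$ on the two clusters. By (\ref{eq:gal}), $\sum_i(\lambda_i-2)p_{2n}(\lambda_i)g_i=0$. The $n$ vectors $g_i$ of the first cluster are almost surely independent, so $\|y'\|=O(\sigma)\|y''\|$, with a constant that depends on $\Q$.

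Let $\ell_i$ be the Lagrange polynomials of the $2n+1$ eigenvalues. The number $|\ell_i(0)|$ is of exact order $\epsilon^{1-n}=\sigma^{-n-1}$ in the first cluster and $\sigma^{-n}$ in the second. Hence
$$
1=\sum_i\ell_i(0)p_{2n}(\lambda_i)=O(\sigma^{-n})\|y''\|,
$$
and $\|\rh_{2n}\|\ge\|y''\|$ is at least of order $\sigma^n$. For $i$ in the first cluster, $f=\ell_i/\ell_i(0)$ shows that $R_{2n}=O(\sigma^{n+1})$.
\end{proof}

\subsection{Choice of the Shadow Vectors}
For symmetric positive definite $\A$, the customary choice $\qq_1=\rr_0$ turns BiCG into CG. One might expect it to be the best choice for BiCGStab as well. It does not satisfy Theorem \ref{thm:stab}(a).

\begin{proposition}\label{prop:default}
For every even $k\ge2$ there is a real symmetric positive definite system of order $2k$, with condition number below $2\cdot10^5$ and $\gamma^{-1}=O(k^2)$, on which BiCGStab with $\qq_1=\rr_0$ runs for $k$ steps without breakdown and has
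$$
\|\rr_k\|\ge2^k\|\rr_0\| .
$$
\end{proposition}

\begin{proof}
Let $k=2m$, $L=10^5$ and $\sigma=(8L)^{-k}$. Let $x_1,\dots,x_k\in(1,2)$ be the zeros of $T_k(2\lambda-3)$, where $T_k$ is the Chebyshev polynomial. Take
$$
\A=\diag(x_1,\dots,x_k,Lx_1,\dots,Lx_k),\qquad \rr_0=(1,\dots,1,\sigma,\dots,\sigma)^T .
$$
Let $|f|_1$ and $|f|_L$ be the root mean squares of $f$ over the $x_i$ and over the $Lx_i$. Suppose that $\deg f\le d<k$ and that $z$ is real with $|2z-3|\ge1$. We have $|T_j(t)|\le2^{j-1}|t|^j$ for real $|t|\ge1$ and $j\ge1$. So discrete orthogonality of the $T_j$ gives
$$
|f(z)|\le|f|_1\Big(1+2\sum_{j=1}^dT_j(2z-3)^2\Big)^{1/2}\le|4z-6|^d\,|f|_1 .
$$
We apply this to $f$ at the points $Lx_i$, and to $f(L\lambda)$ at $0$. It yields
\begin{equation}\label{eq:cheb}
|f|_L\le(8L)^d|f|_1,\qquad |f(0)|\le6^d|f|_L .
\end{equation}

Let $\uu=f(\A)\rr_0$ with $f$ real, nonzero and of degree less than $k$. By (\ref{eq:cheb}), the norm of the second half of $\uu$ is at most $1/(8L)$ times that of the first half. Hence
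$$
1\le\frac{\uu^T\A\uu}{\uu^T\uu}\le3,\qquad \frac{\uu^T\A\uu}{\|\A\uu\|^2}\ge\frac15 .
$$
The zeros of the CG polynomial $p_k$ are Ritz values, so they lie in $[1,3]$. The vector $\uu_j$ in (\ref{eq:rho}) corresponds to a polynomial of degree $2j+1$. It is nonzero for $j<k$, so there is no breakdown, and $-\rho_1,\dots,-\rho_m\ge1/5$. For $\lambda\ge L$ we conclude that
$$
|p_k(\lambda)|\ge(L/3-1)^{2m},\qquad |\phi_m(\lambda)|\ge(L/5-1)^m .
$$
Whatever the remaining parameters are, (\ref{eq:cheb}) gives $|\phi_k/\phi_m|_L\ge6^{-m}$. Therefore
$$
\|\rr_k\|\ge\sqrt k\,\Big[\Big(\frac{L/3-1}{8L}\Big)^2\,\frac{L/5-1}6\Big]^m\ge5^m\sqrt k .
$$
Since $\|\rr_0\|\le\frac54\sqrt k$, the proposition follows.
\end{proof}

On the same systems, a real Gaussian shadow vector gives $\|\rr_k\|\le(k/\delta)^Ce^{-k/C}\|\rr_0\|$ with probability at least $1-\delta$, by Theorem \ref{thm:stab}(a). Proposition \ref{prop:default} concerns the residual at step $k$. It does not assert that the earlier residuals are large.

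\section{Concluding Remarks}\label{sec:con}
With Gaussian shadow vectors and a diagonalizable matrix, ML($n$)BiCG is nearly optimal in the norm (\ref{eq:norm}). The power $n/(n+1)$ in this norm measures the position of the method between BiCG and the methods with long recurrences. The same analysis controls the interaction with the stabilizing polynomial. For real normal systems with spectrum in the open right half-plane, it gives a convergence theorem for BiCGStab and ML($n$)BiCGStab with their standard parameters.

Several questions remain open. We do not know whether the factor in Theorem \ref{thm:stab}(a) can be made polynomial, or whether the growth factor in part (b) is needed for nonnormal matrices with positive definite symmetric part. Defective matrices are not covered unless (\ref{eq:r0}) holds. Neither are random sign vectors, nor the choice in \cite{yeung} that keeps $\qq_1=\rr_0$ and draws only the other shadow vectors at random. Finally, all our results assume exact arithmetic. In floating point arithmetic, small values of $\rho_j$ can destroy the underlying Lanczos process \cite{sv}, and our bounds do not account for this.

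\end{document}
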